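# APPROXIMATION SCHEMES FOR THE KNAPSACK SHARING PROBLEM WITH MANY AGENTS AND RANK-ADDITIVE WELFARE

Claude

*Autonomous unpublished manuscript*

*Abstract* In the extended knapsack sharing problem, $K$ agents pack their own items into one knapsack so as to maximize a welfare function of their profits. Kataoka and Yamada gave an FPTAS for fixed $K$ and asked for an approximation algorithm that is polynomial in $K$. We show that, unless $\mathcal P=\mathcal{NP}$, no constant ratio is possible in general, even for symmetric, concave and homogeneous welfare. We then give two schemes for every monotone *rank-additive* welfare function, a class that contains all generalized Gini functions and all ordered weighted averages (OWAs). The first runs in polynomial time for fixed $\epsilon$ and reaches the optimal welfare with $1+\epsilon$ times the capacity. The second respects the capacity, runs in quasi-polynomial time, and loses a factor $1-\epsilon$ in the profits and in the welfare. For OWAs it is thus a QPTAS. Neither can be made fully polynomial unless $\mathcal P=\mathcal{NP}$. Both rest on a fixed-point argument that stretches the profit axis until the decision of every agent becomes local.

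**Keywords:** Combinatorial optimization, knapsack sharing problem, ordered weighted average, dynamic programming, approximation scheme

## 1. Introduction

Suppose that $K$ agents share a knapsack of capacity $C$. Agent $k$ owns a set $N_k$ of items, and item $j\in N_k$ has weight $w_{kj}$ and profit $p_{kj}$. Kataoka and Yamada [13] formulated the following *extended knapsack sharing problem* for a welfare function $\phi$.

$$
\begin{aligned}
\text{XKSP:}\quad&\text{Maximize}&&\phi(z_1,\dots,z_K),\qquad z_k:=\sum_{j\in N_k}p_{kj}x_{kj},\\
&\text{subject to}&&\sum_{k=1}^K\sum_{j\in N_k}w_{kj}x_{kj}\le C,\qquad x_{kj}\in\{0,1\}.
\end{aligned}
$$

For monotone, super-homogeneous $\phi$ they obtained a fully polynomial time approximation scheme (FPTAS) when $K$ is fixed. Its running time is exponential in $K$, and they asked for an algorithm polynomial in $K$. This is the relevant case when, for example, a budget is divided among hundreds of districts.

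Let $z_{[1]}\ge\dots\ge z_{[K]}$ be the sorted profits. We call $\phi$ *rank-additive* (cf. Ebert [8]) if

$$\phi(z)=\sum_{r=1}^K u_r(z_{[r]}) \tag{1.1}$$

with non-decreasing functions $u_r$. We write RKSP for the resulting problem, with $K$ part of the input. It includes the following objectives.

- The max-min objective of the original knapsack sharing problem [19], and the quadratic objective of [13].
- Every *ordered weighted average* (OWA) $\sum_r\lambda_rz_{[r]}$ with $\lambda_r\ge0$ [18], such as the median or a trimmed mean.
- In particular, every *generalized Gini function* [17], that is, an OWA with $\lambda_1\le\dots\le\lambda_K$.

For a sum or a minimum over the agents, dynamic programming (DP) can treat one agent at a time. In (1.1), however, the contribution of an agent depends on its rank, and hence on all the other agents.

Let $\ell$ be the input length and $z^*$ an optimal profit vector. Our main results for RKSP, under the assumptions of Section 2, are the following.

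- For fixed $\epsilon$, a solution of weight at most $(1+\epsilon)C$ and welfare at least $\phi(z^*)$ can be found in polynomial time (Theorem 4.1). This is a *dual* polynomial time approximation scheme (PTAS) in the sense of [10]. It yields an ordinary PTAS for the least weight that reaches a given welfare.
- A solution of weight at most $C$ and welfare at least $(1-\epsilon)\phi((1-\epsilon)z^*)$ can be found in time $\exp(\mathrm{poly}(\log\ell,1/\epsilon))$ (Theorem 5.1). For OWAs this is a quasi-polynomial time approximation scheme (QPTAS).

We obtain polynomial time together with exact capacity only for OWAs whose coefficients or profits are polynomially bounded integers (Proposition 5.2).

To our knowledge, no approximation scheme was known for knapsack sharing with a general OWA and unbounded $K$. General-purpose OWA algorithms have ratios that depend on $K$ or on the coefficients [12]. Enumeration of rounded sorted vectors, as used for symmetric norms [5], needs the relevant values to lie in a polynomial range.

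The closest work concerns *interval multicover*. There, intervals are chosen on a line, and a point is satisfied if it lies in a prescribed number of them. For unit costs, Li et al. [14] gave a PTAS for satisfying a given number of points. Alimi et al. [1], building on Nonner [15], gave a PTAS under a cardinality budget. In our terms, these results concern agents that each have one optional item, of weight one. We allow arbitrarily many items of arbitrary weights. For interval multicover with arbitrary costs, we obtain a PTAS for the first problem and a QPTAS for the second.

Section 2 contains the hardness results. Section 3 proves the layout lemma on which both schemes depend. Sections 4 and 5 develop the two schemes, and Section 6 concludes.

## 2. Assumptions and $\mathcal{NP}$-hardness

Let $n$ be the total number of items. We assume the following, except that A$_2$ and A$_3$ are dropped in Theorem 2.1.

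A$_1$. Weights and profits are non-negative integers, $C$ is a positive integer, and every agent owns an item.

A$_2$. $\phi$ has the form (1.1), with each $u_r:R_+\to R_+$ non-decreasing.

A$_3$. On integers, $u_r$ takes rational values that can be computed in polynomial time.

A$_4$. $1/\epsilon\ge2$ is a power of two.

We prove error bounds of the form $O(\epsilon)$, which suffices after rescaling $\epsilon$.

The two reductions below use *free* items, of weight zero, which we may assume to be packed. They are only a convenience. One can give them weight one, multiply the other weights by $n+1$, and use capacity $(n+1)C+n$. This changes the constant $\alpha$ below by at most a factor of two.

**Theorem 2.1.** *Let $\alpha\ge1$ be a constant. Unless $\mathcal P=\mathcal{NP}$, no polynomial time algorithm for XKSP always finds a solution of weight at most $\alpha C$ and welfare at least $2^{-K}\phi(z^*)$. This holds even if $\phi$ is the minimum of explicitly listed generalized Gini functions.*

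*Proof:* Given a family $\mathcal S$ of subsets of $\{1,\dots,K\}$, it is $\mathcal{NP}$-hard to distinguish whether it has a hitting set of size $C$ or none of size at most $\alpha C$ [7]. Put $M:=K^22^{K+1}$. Give agent $k$ a free item of profit $M^k$ and an item of weight one and profit $M^{k+1}-M^k$. Then $z_1\le\dots\le z_K$. Let $L_k(z)$ be the sum of the $k$ smallest profits, and set

$$\phi(z):=\min\Big\{L_1(z),\ \min_{S\in\mathcal S}\sum_{k\in S}L_k(z)/M^{k+1}\Big\}.$$

If agent $k$ packs its second item, then $L_k\ge M^{k+1}$. Otherwise $L_k\le KM^k$. Hence $\phi\ge1$ if the agents that pack their second item form a hitting set, and $\phi\le K^2/M<2^{-K}$ if they do not. $\square$

This $\phi$ is monotone, homogeneous and easy to evaluate, and it vanishes when some profit does, as in [13]. It is also symmetric and concave. So these properties alone do not permit an approximation scheme polynomial in $K$.

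**Theorem 2.2.** *RKSP with an OWA is $\mathcal{NP}$-hard. Unless $\mathcal P=\mathcal{NP}$, it has neither an FPTAS nor a dual FPTAS.*

*Proof:* Consider points $1,\dots,T$ with demands $q_t$, and $\kappa$ intervals $\{a_k+1,\dots,b_k\}$. Maximizing the number of points satisfied by $C\le\kappa$ intervals is $\mathcal{NP}$-hard [1, 20]. We may assume that every demand is positive and can be met by taking all intervals.

Put $M:=4T$. Interval $k$ becomes an agent with a free item of profit $M^{a_k}$ and an item of weight one and profit $M^{b_k}-M^{a_k}$. For each $t$, add $\kappa$ agents with a single free item of profit $M^t$. Let $d_t$ agents have free profit at least $M^t$, and put $r_t:=d_t+q_t$.

At most $d_{t+1}+\kappa<r_t$ agents ever exceed $M^t$. Thus $z_{[r_t]}=M^t$ if point $t$ is satisfied, and $z_{[r_t]}\le M^{t-1}$ otherwise. The OWA $\sum_tM^{-t}z_{[r_t]}$ therefore exceeds the number of satisfied points by an amount in $[0,1/4]$. Either kind of scheme, run with $\epsilon<1/(2T+C)$, would solve the instance exactly. $\square$

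## 3. Weight Functions and Layouts

### 3.1. The level problem

Choose thresholds $0=\zeta_0<\zeta_1<\dots<\zeta_T$. We say that an agent reaches *level* $t$ if its profit is at least $\zeta_t$. For $x\in\{0,\dots,T\}^K$, put

$$D_t(x):=|\{k:x_k\ge t\}|,\qquad g_t(d):=\sum_{r\le d}\big(u_r(\zeta_t)-u_r(\zeta_{t-1})\big).$$

Then $\phi(\zeta_{x_1},\dots,\zeta_{x_K})=\phi(0)+\sum_tg_t(D_t(x))$. This leads to the following problem.

$$\text{LEV:}\qquad\text{Maximize}\quad F(x):=\sum_{t=1}^Tg_t(D_t(x))\quad\text{subject to}\quad w(x):=\sum_{k=1}^Kw_k(x_k)\le C.$$

The *weight functions* $w_k$ are non-decreasing, take integer values or $\infty$, and satisfy $w_k(0)=0$. The rewards $g_t$ may be any non-negative, non-decreasing functions, and we set $g_t(d):=g_t(K)$ for $d>K$. We denote an optimal solution by $x^*$ and its value by $F^*$.

To pass from RKSP to LEV, we list polynomially many item sets for each agent, including the empty set. The thresholds are the profits of the listed sets. We let $w_k(t)$ be the least weight of a listed set of agent $k$ with profit at least $\zeta_t$. We use two kinds of lists.

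*Weight scaling.* Replace $w_{kj}$ by $\lceil nw_{kj}/(\epsilon C)\rceil$ and $C$ by $C':=n/\epsilon+n$. Feasible solutions stay feasible, and scaled weight at most $\alpha C'$ implies true weight at most $\alpha(1+\epsilon)C$. For each weight bound $0,\dots,C'$, list a most profitable set. No profit is lost, and the capacity is polynomially bounded.

*Profit scaling.* List sets so that every item set of the agent is matched by a listed one with no greater weight and at least $1-\epsilon$ times its profit. The scaled DP of [11], run for each choice of the most profitable item as in [13], produces such a list. Then

$$\phi(0)+F^*\ge\phi((1-\epsilon)z^*). \tag{3.1}$$

### 3.2. The layout lemma

A DP would like to round the levels of the agents to a coarse grid. But one missing agent can destroy a reward $g_t$, and the suitable grid differs from agent to agent. We show that the levels can be given lengths for which rounding loses nothing.

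Consider $\nu$ *sites*, partitioned into linearly ordered *strands*, and $\kappa$ *players*. Each player has its own finite set of *options*. An option $o$ is a set of consecutive sites of one strand, and it has a *size* $\rho(o)\ge1$. We allow two types of system.

- *Type I.* There is one strand. The options of a player are the initial parts, including the empty one, of a fixed run of consecutive sites. They all have the same size.
- *Type II.* Every option is a non-empty initial part of a strand.

A *layout* gives each site $v$ a length $y_v>0$. Each strand is laid on its own copy of $[0,\infty)$, starting at $0$, so that its sites occupy consecutive segments $J_v$. An option $o$ then occupies a segment $J(o)=[a,b]$ of length $y(o)$.

Fix $0<\delta\le1/4$. The *core* of $o$ is $[a+\delta\rho(o),\,b-\delta\rho(o))$ in type I and $[0,\,b-\delta\rho(o))$ in type II. It may be empty. An empty option has length zero and an empty core.

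Each player $i$ has a *reference option* $o_i^*$. Let $D_v$ be the number of reference options containing $v$. Let $\Gamma\ge1$ bound the total size of the non-empty reference options.

**Lemma 3.1.** *There are a layout of total length at most $4\nu\Gamma$, an interior point $\sigma_v$ of each $J_v$, and an option $o_i$ of each player, such that*

(i) *$y(o)\le y(o_i)+3\rho(o_i)+2\rho(o)$ for every option $o$ of player $i$;*

(ii) *each $\sigma_v$ lies in the cores of at least $D_v$ of the options $o_i$ on its strand;*

(iii) *$\sum_{i:\,o_i\ne o_i^*}\big(\rho(o_i)+\rho(o_i^*)\big)\le6\delta\Gamma$.*

*Proof:* We treat lengths as prices and argue as in existence proofs for market equilibria.

*Responses.* Given $y$, let $o_i^*$ have score $y(o_i^*)+2\rho(o_i^*)$, and let every other option $o$ of player $i$ have score $y(o)-2\rho(o)$. Define a probability distribution on the options of $i$ by

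$$\xi_i(o)\ \propto\ \max\big\{0,\ 1+\mathrm{score}(o)-\max_{o'}\mathrm{score}(o')\big\}.$$

It is continuous in $y$. Since sizes are at least one, every option of positive probability satisfies (i) in the role of $o_i$. If such an option $o$ differs from $o_i^*$, then $y(o)\ge y(o_i^*)+2\rho(o)+\rho(o_i^*)$, and so

$$|\mathrm{core}(o)|\ge y(o_i^*)+\rho(o)+\rho(o_i^*). \tag{3.2}$$

Define the average shortage at $v$ by

$$f_v(y):=D_v-\frac1{y_v}\sum_i\sum_o\xi_i(o)\,|J_v\cap\mathrm{core}(o)|.$$

It is continuous, and $|f_v|\le\kappa$. Let $E:=\sum_i\sum_{o\ne o_i^*}\xi_i(o)(\rho(o)+\rho(o_i^*))$. A non-empty reference option is at most $2\delta\rho(o_i^*)$ longer than its core. Together with (3.2), this gives

$$\langle f(y),y\rangle=\sum_i\sum_o\xi_i(o)\big(y(o_i^*)-|\mathrm{core}(o)|\big)\le2\delta\Gamma-E. \tag{3.3}$$

*Fixed point.* Put $\eta:=\delta/(\nu\kappa)$ and

$$Y:=\Big\{y:\ y_v\ge\eta\text{ for all }v,\ \ \sum_vy_v\le3\nu\Gamma+1\Big\}.$$

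By Brouwer's theorem, the map sending $y$ to the Euclidean projection of $y+f(y)$ onto $Y$ has a fixed point $y$. It satisfies $\langle f(y),y'\rangle\le\langle f(y),y\rangle$ for all $y'\in Y$.

Take first $y'=\eta\mathbf 1$. Then (3.3) gives $-\delta\le2\delta\Gamma-E$, so $E\le3\delta\Gamma$. Next, add $3\nu\Gamma$ to coordinate $v$ of this $y'$. We obtain $3\nu\Gamma f_v\le3\delta\Gamma\le\Gamma$, so $f_v\le1/(3\nu)$. Hence some interior point $\sigma_v$ of $J_v$ lies in at least $D_v-1/(3\nu)$ cores in expectation.

*Rounding.* In type II, let $\mathcal O_v$ be the set of options whose core contains $\sigma_v$. These sets are nested along each strand and disjoint between strands.

In type I, let the run of player $i$ start at the point $a_i$, and let its options have size $\rho_i$. Put $e(o):=\max\{a_i+\delta\rho_i,\ a_i+y(o)-\delta\rho_i\}$ and $\mathcal O_v:=\{o:e(o)>\sigma_v\}$. These sets are nested. The number of chosen cores containing $\sigma_v$ is the number of chosen options in $\mathcal O_v$, minus the constant $|\{i:a_i+\delta\rho_i>\sigma_v\}|$.

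In both types the sets $\mathcal O_v$ form a laminar family, and the option sets of the players form another. The incidence matrix of a union of two laminar families is totally unimodular [16, Theorem 41.11]. Hence, as in [4], there is a random choice of one option per player, with marginals $\xi_i$, in which the number chosen from each $\mathcal O_v$ is always the floor or the ceiling of its mean.

This choice always satisfies (i). It violates (ii) at a given site with probability at most $1/(3\nu)$. By Markov's inequality, it violates (iii) with probability at most $1/2$. Some outcome therefore satisfies all three conditions. $\square$

The fixed point is never computed. Our algorithms search over layouts by DP.

## 4. Dual PTAS for RKSP

We apply weight scaling, so that the capacity $C$ of LEV is polynomially bounded. Put

$$M:=2^{1/\epsilon},\qquad\Gamma:=2MC,\qquad\delta:=\epsilon/M,\qquad L:=8/\delta.$$

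### 4.1. Ladders

We first split the agents by shifting [9]. For $e\in\{0,\dots,1/\epsilon-1\}$, let $\theta_j:=2^eM^j$. For each agent $k$ and each $j\ge0$ with $\theta_{j-1}<C$, the levels $t$ with $\theta_{j-1}<w_k(t)\le\theta_j$, if there are any, form a *ladder* $i$ of size $s_i:=\theta_j$. Note that $s_i\le MC$.

An option of the ladder is an initial part of it. Its *cost* $c(o)$ is zero if it is empty, and otherwise the value of $w_k$ at its highest level. In the latter case $s_i/M<c(o)\le s_i$.

Let $d_t:=|\{k:w_k(t)=0\}|$. A *selection* picks one option of each ladder. Its value is $\sum_tg_t(d_t+c_t)$, where $c_t$ is the number of picked options containing $t$. Send each agent to its highest level that is picked or has weight zero. This gives a solution $x$ whose weight is at most the cost of the selection, and $F(x)$ is at least the value of the selection.

Conversely, the levels $t\le x_k^*$ define a reference selection of value $F^*$. Its cost is at most

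$$w(x^*)+\sum_k\ \sum_{j\ge0:\ \theta_j<w_k(x_k^*)}\theta_j .$$

As $e$ varies, each of $1,2,4,\dots$ occurs once as a $\theta_j$, so the double sums add up to at most $2C$. For some $e$, the reference cost is thus at most $(1+2\epsilon)C\le2C$. The non-empty reference options then have total size at most $\Gamma$.

For this $e$, apply Lemma 3.1 in type I, with the levels $1,\dots,T$ as sites and the ladders as players. Let $I_i$ be the segment of the whole ladder $i$. Since $\delta\Gamma=2\epsilon C$, we obtain options $o_i$ satisfying (ii) and

$$|I_i|\le y(o_i)+5s_i,\qquad\sum_ic(o_i)\le(1+14\epsilon)C,\qquad\sum_{i:\,o_i\ne\emptyset}s_i\le3\Gamma. \tag{4.1}$$

### 4.2. Plans

Let $H$ be the least power of two with $H\ge8LT\Gamma$. Halving $[0,H]$ repeatedly, down to length $8L$, gives a binary tree of *windows*. Each window is divided into $L$ equal *coarse cells* and into $L^2$ equal *fine cells*. The *own* windows of ladder $i$ are those of length $8Ls_i$. Their coarse and fine cells have lengths $8s_i$ and $\delta s_i$.

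A *placement* is a sequence of *marks*

$$0<\pi_0<\sigma_1<\pi_1<\dots<\sigma_T<\pi_T<H,$$

none of which is a multiple of $\delta$. Level $t$ occupies $[\pi_{t-1},\pi_t]$. This defines $J(o)$ and $I_i$ as before.

A window of length at least $8Ls_i$ *holds* ladder $i$ if one of its coarse cells lies in $I_i$. It is a *first holder* if, in addition, no proper ancestor holds $i$. A window is *secured* for $i$ if it or an ancestor holds $i$.

A *plan* consists of a placement and an option $o_{iW}$ for each ladder $i$ and each own window $W$ that meets $I_i$. Every first holder of $i$ is charged $s_i$. The options are restricted and charged as follows.

| Own window $W$ meeting $I_i$ | Allowed $o_{iW}$ | Charge |
|---|---|---|
| not secured | any option | $c(o_{iW})$ |
| secured, does not contain the right end of $I_i$ | the whole ladder | $0$ |
| secured, contains the right end of $I_i$ | any non-empty option whose segment ends in $W$ | $c(o_{iW})-s_i$ |

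Ladder $i$ is *credited* to level $t$ if, for some own window $W$, the mark $\sigma_t$ lies in a fine cell of $W$ that is contained in $J(o_{iW})$. The value of the plan is $\sum_tg_t(d_t+c_t)$, where $c_t$ now counts the credited ladders.

Different windows need not agree on the option of a ladder. The next lemma shows that the charges pay for any disagreement.

**Lemma 4.1.** *Every plan yields a selection of no smaller value whose cost is at most the total charge.*

*Proof:* Fix a ladder $i$, and let $W$ be the own window containing the right end of $I_i$.

If $W$ is secured, pick $o_{iW}$. Its segment ends in $W$, so it contains every level to which $i$ is credited. A first holder exists, so the charges for $i$ sum to at least $s_i+c(o_{iW})-s_i$.

Otherwise all charges for $i$ are non-negative, and we pick the largest of the options $o_{iW'}$. It contains every level to which $i$ is credited. If its window is not secured, its cost was charged. If its window is secured, a first holder was charged $s_i$. $\square$

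### 4.3. DP-based algorithm and its complexity

The *label* of a point is the number of marks to its left. If an endpoint $p$ of a window $W$ is the midpoint of an ancestor $V$, its *guard* is the point outside $W$ at distance $|V|/L$ from $p$. The *bag* of $W$ consists of the $L^2+1$ endpoints of its fine cells and its at most two guards.

**Lemma 4.2.** *The labels of the bag of $W$ determine the ladders of which $W$ is a first holder. For each ladder having $W$ as an own window, they also determine whether $W$ meets it, the allowed options, their charges, and the fine cells that they contain.*

*Proof:* The labels tell on which side of each bag point each mark lies. It remains to decide whether a proper ancestor holds $i$, given that $I_i$ meets $W$ and $|W|\ge8Ls_i$. We claim that this happens exactly when $I_i$ contains one of the following:

- a coarse cell of the parent of $W$ that lies in $W$;
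- the segment between an endpoint of $W$ and its guard.

Both are coarse cells of proper ancestors, so the condition is sufficient. Conversely, let $Q\subseteq I_i$ be a coarse cell of a proper ancestor $V'$. If $Q$ overlaps $W$, it contains a cell of the first kind. Otherwise $Q$ lies beyond an endpoint $p$ of $W$, and $p$ is the midpoint of an ancestor $V\subseteq V'$. Now $I_i$ contains both $p$ and $Q$, and $|Q|\ge|V|/L$. So $I_i$ contains the segment from $p$ to its guard. $\square$

The bag of a child consists of points of its parent's bag and new points interior to the child. Consequently, labels come from a placement exactly when they are non-decreasing in each bag, agree between parent and child, and equal $0$ and $2T+1$ at the ends of the root.

A DP state consists of

- a window $W$ and the labels of its bag;
- for each fine cell of $W$, the number of ladders credited there by proper ancestors of $W$;
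- the total charge made at $W$ and its descendants.

For each state, we store the maximum total reward of the levels $t$ with $\sigma_t\in W$.

To evaluate a state, add the ladders that have $W$ as an own window one at a time. Record all attainable pairs of a charge and a vector of $L^2$ credit counts. At a leaf, the labels and the counts give the reward. At any other window, try all labels of the new points and all divisions of the remaining charge between the children, and pass down the updated counts. By Lemma 4.2, the two subtrees interact in no other way.

Counts are at most $K$, charges are integers of polynomial magnitude, and there are $O(T\Gamma)$ windows. The DP therefore takes $(KTCM)^{O(L^2)}$ arithmetic operations.

> **Algorithm** Dual_RKSP
>
> *Input:* An instance of RKSP and $\epsilon$.
> *Output:* A set of items.
>
> Step 1. Form LEV by weight scaling.
> Step 2. For each $e$, build the ladders and find by DP a plan of maximum value with charge at most $(1+41\epsilon)C$.
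> Step 3. Convert the best plan by Lemma 4.1, and output the corresponding items.

### 4.4. Proof of the approximation guarantee

**Proposition 4.1.** *For some $e$, there is a plan of value at least $F^*$ and charge at most $(1+41\epsilon)C$.*

*Proof:* Take the layout and the options of (4.1). As in Arora's dissection [2], translate the layout by a uniformly random amount in $(0,H/2)$. Almost surely this gives a placement. Set $o_{iW}:=o_i$ wherever this is allowed, and use the whole ladder elsewhere.

If $\sigma_t$ is in the core of $o_i$, the fine cell of length $\delta s_i$ that contains it lies in $J(o_i)$. So $i$ is credited to $t$. By Lemma 3.1(ii), the value is at least $F^*$.

We now bound the charge for ladder $i$. If $o_i$ is empty, then $|I_i|\le5s_i$. No window holds $i$, and the charge is zero. Assume from now on that $o_i\ne\emptyset$.

*The charge never exceeds $4s_i$.* First holders do not overlap. If there were three, the middle one would lie in $I_i$, and its parent would hold $i$. So there are at most two. An own window inside $I_i$ holds $i$, so at most two unsecured own windows meet $I_i$.

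*The charge usually equals $c(o_i)$.* Let $\beta$ be the largest power of two, possibly with negative exponent, such that $\beta\le L|I_i|/4$. Suppose that $I_i$ contains no multiple of $\beta$, and that the right ends of $J(o_i)$ and $I_i$ lie in the same own window. Both $\beta$ and $8Ls_i$ divide $H/2$, so this fails with probability at most

$$\frac{|I_i|}{\beta}+\frac{5s_i}{8Ls_i}\le\frac9L .$$

If no window holds $i$, then $|I_i|<16s_i$ and $\beta<8Ls_i$. Thus $I_i$ lies in a single own window, which is not secured, and the charge is $c(o_i)$.

Otherwise let $b\ge8s_i$ be the largest length of a dyadic interval in $I_i$. Since $b>|I_i|/4$, we have $Lb>\beta$, so $I_i$ lies in one window of length $Lb$. This window is the only first holder, and it secures every own window meeting $I_i$. The charge is $s_i+c(o_i)-s_i$.

By (4.1), the expected total charge is at most

$$(1+14\epsilon)C+\frac{36}{L}\cdot3\Gamma=(1+41\epsilon)C .$$

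Some translation does at least as well. $\square$

**Theorem 4.1.** *For RKSP, a solution of weight at most $(1+\epsilon)C$ and welfare at least $\phi(z^*)$ can be found deterministically in time $\ell^{\,2^{O(1/\epsilon)}}$. The problem of reaching a given attainable welfare with minimum weight has a PTAS.*

*Proof:* The first statement follows from Subsection 4.3, Lemma 4.1 and Proposition 4.1. For the second, first test whether the free items suffice. If they do not, find by bisection an integer $C$ such that the algorithm reaches the target for $C$ but not for $C-1$. The minimum weight is then at least $C$, and the solution found has weight at most $(1+\epsilon)C$. $\square$

## 5. Approximation with Exact Capacity

Theorem 4.1 does not settle this case, because a slight reduction of the capacity can destroy all the welfare. Instead, we give up a small part of the welfare in order to save some weight $s$, which may be tiny compared with $C$. We then show that the weight of the resulting solution is, up to a polylogarithmic multiple of $s+1$, determined by a few counts. Lemma 3.1 is applied to the remainder.

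We work with LEV, replace every weight above $C$ by $C+1$, and assume $F^*>0$. Put $j_0:=1+\lfloor\log_2K\rfloor$ and $\gamma:=\epsilon/j_0$. Choose an integer $q=O((j_0/\epsilon)^3)$ with

$$\epsilon q\ge2\log_{1+\gamma}q+2 .$$

### 5.1. Blocks and prices

Partition $\{0,\dots,T\}$ into at most $q$ *blocks* of consecutive levels, so that in each block the levels other than the lowest earn at most $F^*/q$ under $x^*$. Extending each block greedily achieves this.

Let $A_k$ be the block of $x_k^*$, and put $X_A:=\{k:A_k=A\}$ and $n_A:=|X_A|$. A solution is *balanced* if it has $n_A$ agents in every block $A$. At the lowest level of each block, a balanced solution earns the same reward as $x^*$. We write $w_k(A)$ for the value of $w_k$ at the lowest level of $A$.

For blocks $A<B$, sort all agents by $w_k(B)-w_k(A)$, breaking ties by index. Take a prefix of this order containing exactly $n_B$ members of $X_A\cup X_B$. The agents in the prefix *prefer* $B$ to $A$, and the others prefer $A$ to $B$.

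Let $\Delta_{AB}$ be the last difference in the prefix, or the smallest difference if the prefix is empty. Put $\Delta_{BA}:=-\Delta_{AB}$ and $\Delta_{AA}:=0$. For either order of two blocks,

$$e_k(A,B):=w_k(A)+\Delta_{AB}-w_k(B)\ge0\quad\text{if $k$ prefers $B$ to $A$.}$$

Let $X_{AB}$ be the set of agents in $X_A$ that prefer $B$ to $A$. By the choice of the prefix, $|X_{AB}|=|X_{BA}|=:m_{AB}$.

A *simplification* is a balanced solution obtained from $x^*$ as follows. Choose a set $Q$ of at most $\epsilon q$ blocks. Move each agent in these blocks to the lowest level of its own block, or of a block in $Q$ that it prefers to its own.

Let $x'$ be a simplification of least weight, $Q'$ its set of blocks, and $s:=w(x^*)-w(x')\ge0$. Let $G$ be the least of $1,2,4,\dots$ that exceeds $s$. Lowering a single block, or exchanging $X_{AB}$ with $X_{BA}$, saves less than $G$. Hence

$$\sum_{k\in X_A}\big(w_k(x_k^*)-w_k(A)\big)\le G,\qquad\sum_{k\in X_{AB}}e_k(A,B)\le G. \tag{5.1}$$

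Below, $G/0$ means $\infty$.

**Lemma 5.1.** *There are a set $R\supseteq Q'$ of at most $2\epsilon q$ blocks and prices $P_A$ such that*

$$|\Delta_{AB}-(P_B-P_A)|\le2qG/m_{AB}\qquad\text{for all distinct }A,B\notin R .$$

*The prices can be computed from $R$ and the numbers $\Delta_{AB}$ and $m_{AB}$.*

*Proof:* For $0\le j<j_0$, let $\mathcal H_j$ be the graph on the blocks whose edges are the pairs with $m_{AB}\ge2^j$. Consider an oriented simple cycle of length at most $\epsilon q$ in $\mathcal H_j$. Move $2^j$ agents of $X_{AB}$ along each of its arcs $AB$. The resulting simplification saves at least $-2^j\sum\Delta_{AB}$. Using both orientations, we get $|\sum\Delta_{AB}|\le G/2^j$.

We decompose $\mathcal H_j$ by ball growing [3]. Grow a breadth-first ball until the next layer has at most $\gamma$ times as many vertices as the ball. Put that layer into $R$, set the ball aside, and repeat in the rest of the graph. At most $\gamma q$ blocks enter $R$, and every ball has radius at most $\log_{1+\gamma}q$.

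Within a ball, define a potential by summing $\Delta$ along the breadth-first tree. Every non-tree edge closes a cycle of length at most $\epsilon q$. So on every edge of the ball, $\Delta$ is within $G/2^j$ of the potential difference. A simple cycle of $\mathcal H_j$ that avoids $R$ lies in one ball, and hence satisfies $|\sum\Delta_{AB}|\le qG/2^j$.

Do this for every $j$, and add $Q'$ to $R$. Then $|R|\le2\epsilon q$. Take a maximum spanning forest of $\mathcal H_0-R$ with respect to $m_{AB}$. Choose prices with $P_B-P_A=\Delta_{AB}$ on its edges, and put $P_A:=0$ on $R$. If $AB$ is a non-forest edge with $2^j\le m_{AB}<2^{j+1}$, its fundamental cycle lies in $\mathcal H_j-R$. This gives the bound. $\square$

We now lower every agent that $x'$ places in a block of $R$ to the lowest level of that block, and keep the name $x'$. This solution is balanced, has weight at most $C-s$, and agrees with $x^*$ on the blocks outside $R$.

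### 5.2. Strands

For each agent $k$ and block $A$, define

$$r_k(A):=\sum_{B:\ k\text{ prefers }B\text{ to }A}\big(e_k(A,B)+G/m_{AB}\big).$$

By (5.1), $\sum_kr_k(A_k)\le2q^2G$. For $A\ne B$ we also have

$$|e_k(A,B)|+G/m_{AB}\le\max\{r_k(A),r_k(B)\}, \tag{5.2}$$

because the left side is a term of one of the two sums.

Let $Y_k$ minimize $r_k$ over all blocks, and let $Z_k$ minimize it over the blocks outside $R$. Ties are broken by index, and $Z_k:=Y_k$ if all blocks are in $R$. Put

$$a_k:=w_k(Y_k)+\Delta_{Y_kZ_k}-P_{Z_k}.$$

We form at most $q^4$ strands, each with a price.

- Each block $A\notin R$ is a strand. Its sites are its levels, and its price is $P_A$.
- For each $B\in R$ and each triple of blocks $(A,Y,Z)$, there is a strand with one site, which is a copy of the lowest level of $B$. Its price is $\Delta_{YA}+\Delta_{AB}-\Delta_{YZ}+P_Z$.

For a site $v$, let $P(v)$ be the price of its strand, and $w_k(v)$ the value of $w_k$ at its level. Let $\rho_k(v)$ be the least of $1,2,4,\dots$ such that

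$$|w_k(v)-a_k-P(v)|\le\rho_k(v)\,G/K. \tag{5.3}$$

**Lemma 5.2.** *There are sites $v_k'$ at the levels $x_k'$ with $\sum_k\rho_k(v_k')\le\Gamma:=20q^3K$.*

*Proof:* Fix $k$, and write $A,Y,Z,r$ for $A_k,Y_k,Z_k,r_k(A_k)$.

Suppose that $A\notin R$, and take $v_k':=x_k^*$. Then $r_k(Y)\le r_k(Z)\le r$. By (5.2), $|e_k(Y,Z)|\le r$ and $|e_k(Z,A)|\le r$. By (5.2) and Lemma 5.1, $|\Delta_{ZA}-P_A+P_Z|\le2qr$. Each of these bounds is trivial when its two blocks coincide. Adding them gives

$$|w_k(A)-a_k-P_A|\le(2q+2)r .$$

Suppose that $A\in R$. Then $x_k'$ is the lowest level of a block $B\in R$ that equals $A$ or is preferred to $A$. Let $v_k'$ be its copy for the triple $(A,Y,Z)$. We have $|e_k(Y,A)|\le r$ and $|e_k(A,B)|\le r$, so

$$|w_k(v_k')-a_k-P(v_k')|\le2r .$$

With the first bound in (5.1), the left sides of (5.3) sum to at most $qG+(2q+2)\cdot2q^2G\le9q^3G$. Hence $\sum_k\rho_k(v_k')\le K+18q^3K\le\Gamma$. $\square$

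The options of agent $k$ are the sites $v$ with $\rho_k(v)\le\Gamma$. Such a site stands for the initial part of its strand that ends at $v$, and it has size $\rho_k(v)$. Let $\delta$ be the largest power of two with $\delta\le1/(240q^3)$. Apply Lemma 3.1 in type II with reference options $v_k'$, and call the resulting sites $v_k$.

Property (ii) at the lowest sites shows that no strand receives fewer agents than before. There are $K$ agents in all, so every strand receives exactly as many as before. The new solution is therefore balanced, and the prices cancel when we compare weights. By (5.3) and property (iii),

$$\sum_kw_k(v_k)\le w(x')+6\delta\Gamma G/K\le C-s+G/2 .$$

If $s\ge1$, then $G/2\le s$. If $s=0$, then $G/2=1/2$, and the weights are integers. In both cases,

$$\sum_kw_k(v_k)\le C. \tag{5.4}$$

### 5.3. DP-based algorithm and its complexity

Let $\nu$ be the number of sites, and put $H:=4\nu\Gamma+1$. A *placement* now puts two marks $\sigma_v<\pi_v$ in $[0,H)$ for each site. On each strand, both marks of a site precede those of the next site. The layout above gives a placement, with $\pi_v$ the right end of $J_v$.

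For an option $v$ of agent $k$, let the *height* $h_k(v)$ be $\pi_v$ rounded down to a multiple of $\delta\rho_k(v)$. Define the *time* of agent $k$ by

$$\tau_k:=\max_v\big(h_k(v)-2\rho_k(v)\big),$$

where $v$ ranges over its options. This is a multiple of $\delta$ in $[-2\Gamma,H]$.

An assignment $(v_k)$ is *local* if $|h_k(v_k)-\tau_k|\le4\rho_k(v_k)$ for all $k$. The *credit* $c_v$ of a site $v$ is the number of agents on its strand with $h_k(v_k)>\sigma_v$. All these agents are at or above $v$.

We define the *credited value* of a balanced assignment. The lowest levels of the blocks earn their fixed rewards. Any other level $t$ of a block $A\notin R$ earns $g_t(c_t+\sum_{B>A}n_B)$. The remaining levels earn nothing. The credited value is at most the true value $F$.

**Lemma 5.3.** *The assignment of Subsection 5.2 is local and has credited value at least $(1-2\epsilon)F^*$.*

*Proof:* By definition, $\tau_k\ge h_k(v_k)-2\rho_k(v_k)$. By property (i),

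$$\tau_k\le\pi_{v_k}+3\rho_k(v_k)\le h_k(v_k)+4\rho_k(v_k).$$

A core lies below the corresponding height, so (ii) gives $c_v\ge D_v$. Thus every level earns at least its reward under $x^*$, except for the non-lowest levels of the blocks in $R$. Those earned at most $|R|F^*/q\le2\epsilon F^*$. $\square$

Let $\mu$ be the largest reward of a single level under $x^*$. Cap all rewards at $\mu$, and round them down to multiples of $\epsilon\mu/T$. The bound of Lemma 5.3 becomes $(1-3\epsilon)F^*$, and the total reward takes $O(T^2/\epsilon)$ values.

We sweep all strands at once, in the spirit of the interleavings of [1]. The time $\tau$ decreases from $H+6\Gamma$ to $-6\Gamma$ in steps of $\delta$. Consider pairs $(\rho,h)$, where $\rho\le\Gamma$ is one of $1,2,4,\dots$ and $h$ is a multiple of $\delta\rho$. Such a pair is *visible* if $|h-\tau|\le5\rho$. Besides $\tau$ and the rounded reward collected so far, a state records the following for each strand.

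- For each visible pair, the label of $h$, that is, the number of marks of the strand below $h$.
- For each visible pair, the *announced* number of agents that will join the strand with size $\rho$ and height $h$, and the number that have joined so far.
- The sum of all announced numbers with $h\ge\tau$, including those of pairs no longer visible.

For each state we store the least total weight of the agents assigned so far. The transitions are as follows.

*Entering and leaving.* When a pair becomes visible, guess its labels and announced numbers. Labels must form a non-decreasing function of $h$ on the visible pairs. They are zero for $h\le0$ and count all marks for $h\ge H$. Announced numbers are zero outside $[0,H)$. When a pair ceases to be visible, its two counters must agree.

Entering pairs lie below $\tau$, forgotten pairs lie above $\tau$, and $(1,\tau)$ is always visible. The labels are therefore non-decreasing over the whole sweep, and they come from a placement.

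*Assigning.* We have $\tau_k\ge\tau$ exactly when, for some option $v$ of size $\rho$, the mark $\pi_v$ is at least the first multiple of $\delta\rho$ that is at least $\tau+2\rho$. The visible labels decide this, and they decide the same question for $\tau+\delta$. So the state identifies the agents with $\tau_k=\tau$. It also identifies their options with $|h_k(v)-\tau|\le4\rho_k(v)$, and the heights of these options. These agents choose such an option one after another, and the corresponding counters increase.

*Collecting.* When the time passes from $\tau$ to $\tau-\delta$, the labels identify the marks $\sigma_v\in[\tau-\delta,\tau)$. For each of them, $c_v$ is the stored sum for its strand, and we collect the reward.

At the end, the strand totals must give $n_A$ agents in each block $A$. Complete runs then describe exactly the balanced local assignments over all placements, with their weights and rounded credited values.

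A state has $O(q^4\delta^{-1}\log\Gamma)$ entries, each of polynomial range. So the sweep takes $\exp(\mathrm{poly}(\log(KT),1/\epsilon))$ arithmetic operations.

> **Algorithm** Sweep_LEV
>
> *Input:* An instance of LEV and $\epsilon$.
> *Output:* A solution of weight at most $C$.
>
> Step 1. Enumerate the blocks, the numbers $n_A$ and $m_{AB}$, the prefixes that define the preferences, and $R$, $G$ and $\mu$.
> Step 2. For each guess, compute the prices, strands and sizes. If every agent has an option, run the sweep.
> Step 3. Among $x=0$ and the solutions of weight at most $C$ retrieved from the final states, output one with the largest $F$.

### 5.4. Proof of the approximation guarantee

**Proposition 5.1.** *Sweep_LEV returns a feasible solution with $F\ge(1-3\epsilon)F^*$. Its running time is $\exp(\mathrm{poly}(\log(KT),1/\epsilon))$ times a polynomial in the input length.*

*Proof:* Step 1 has $(2KT)^{O(q^2)}\cdot O(\log 2C)$ guesses, which gives the time bound. For the correct guess, (5.4) and Lemma 5.3 provide a final state with weight at most $C$ and rounded credited value at least $(1-3\epsilon)F^*$. The solution retrieved from that state has at least this true value. $\square$

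**Theorem 5.1.** *For RKSP, a solution of weight at most $C$ and welfare at least $(1-\epsilon)\phi((1-\epsilon)z^*)$ can be found deterministically in time $\exp(\mathrm{poly}(\log\ell,1/\epsilon))$. In particular, RKSP with an arbitrary OWA has a QPTAS.*

*Proof:* Apply profit scaling and Proposition 5.1, and use (3.1) and $\phi(0)\ge0$. For an OWA, $\phi((1-\epsilon)z^*)=(1-\epsilon)\phi(z^*)$. $\square$

### 5.5. Two special cases

**Proposition 5.2.** *Let $\phi$ be an OWA with integer coefficients. Suppose that all coefficients, or all item profits, are at most $U$. Then a feasible solution of welfare at least $(1-\epsilon)\phi(z^*)$ can be found in time $(nU/\epsilon)^{O(\epsilon^{-1}\log(1/\epsilon))}\,\mathrm{poly}(\ell)$.*

*Proof:* Use profit scaling, but take $0$ and the powers of $1+\epsilon$ as thresholds. This loses a factor $1-O(\epsilon)$. Assume $F^*>0$. We claim that $T'=O(\epsilon^{-1}\log(nU/\epsilon))$ consecutive levels earn at least $(1-\epsilon)F^*$.

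For bounded profits there are only this many levels. For bounded coefficients, let $\zeta\le F^*$ be the threshold reached by $x^*$ at the first rank with a positive coefficient. Levels above $\zeta$ earn nothing, and those below $\epsilon\zeta/(KU)$ earn at most $\epsilon F^*$ together.

Guess these levels and a number $\tilde F\in[F^*/2,F^*]$. Following Chekuri and Khanna [6], guess the reward of each level, rounded down to a multiple of $\epsilon\tilde F/T'$. The multipliers sum to at most $2T'/\epsilon$, so there are $(1/\epsilon)^{O(T')}$ guesses. Each guess prescribes lower bounds on the numbers $D_t$, and hence a minimum level for every rank. A lightest solution meeting these bounds is a minimum-weight assignment of agents to ranks. $\square$

**Corollary 5.1.** *For interval multicover with arbitrary non-negative costs, satisfying a given number of points at minimum cost has a PTAS. Satisfying as many points as possible within a budget has a QPTAS.*

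*Proof:* An interval $\{a+1,\dots,b\}$ of cost $c$ is an agent of LEV whose weight is $0$ up to level $a$, $c$ from level $a+1$ to level $b$, and $\infty$ beyond. Let $g_t(d)$ be one if $d$ is at least the demand of $t$ plus the number of agents with $w_k(t)=0$, and zero otherwise. The second statement is now Proposition 5.1. For the first, scale the costs as in Subsection 3.1 and follow the proof of Theorem 4.1. $\square$

## 6. Conclusion

When the number of agents is part of the input, monotonicity, homogeneity, symmetry and concavity do not make XKSP approximable, unless $\mathcal P=\mathcal{NP}$. For monotone rank-additive welfare, we obtained a dual PTAS and a quasi-polynomial scheme with exact capacity. Both follow from one layout lemma, which makes rounding harmless at all weight scales simultaneously.

The following questions remain open.

- Does RKSP with an arbitrary OWA have a PTAS with exact capacity? We do not know this even for generalized Gini functions, when both the coefficients and the profits are exponentially large.
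- Can the exponent $2^{O(1/\epsilon)}$ in Theorem 4.1 be made polynomial in $1/\epsilon$, or independent of $\epsilon$?
- Theorem 2.2 uses coefficients that are not monotone in the rank. Do generalized Gini functions admit an FPTAS?
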